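# The Minimax Rate for Covariate Effects in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately the covariate effect $X\beta_0$ can be estimated in the model $A_0=X\beta_0+B_0$ of Mao, Chen, and Wong (2019). There are $m$ covariates, and the $n_1\times n_2$ matrix $B_0$ has rank at most $r$ and is orthogonal to $X$. Both components have entries bounded by $a$. Each entry is observed with known probability $\theta\le1/2$ under Gaussian noise of level $\sigma\le a$. Suppose that $n_1\theta$ exceeds an explicit polynomial in $a/\sigma$, $r$, $m$, the maximal relative leverage of $X$, and $\log(n_1+n_2)$. For $r\ge2$, we show that the minimax mean squared error is, up to universal constants,

$$\frac{m}{n_1\theta}\left[\sigma^2+\frac{a^2r}{n_2}+a^2\min\left\{1,\frac{r}{n_2\theta}\Big(\frac\sigma a\Big)^{2/r}\right\}\right].$$

We also find the rate for $r=1$, where a logarithm appears. No incoherence or singular value condition is placed on $B_0$. The upper bound rests on a sharp majorization inequality for the expected least squares residual operator of a randomly sampled subspace.

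**KEYWORDS:** Covariate effects; Inverse probability weighting; Low-rank estimation; Majorization; Minimax lower bound

## 1. Introduction

A partially observed matrix often comes with attributes of its rows, such as the demographics of the people who supplied a set of ratings. The effects of these attributes may matter as much as the missing entries. Hidden factors are then a nuisance, and one would like to know how much accuracy they cost.

Mao, Chen, and Wong (2019), hereafter MCW, separated the two sources of variation by writing $A_0=X\beta_0+B_0$, with $B_0$ of low rank and $X^\top B_0=0$. They estimated $\beta_0$ by inverse probability weighted (IPW) ridge regression. They showed that the mean squared error (MSE) of $X\hat\beta$ is $O_p(n_1^{-1})$ under uniform sampling, and they identified this fast rate as the benefit of covariates. Their lower bound, like that of Koltchinskii, Lounici, and Tsybakov (2011), concerns the whole matrix.

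For the covariate effect, a gap remains. IPW treats $B_0$ as noise and has worst-case MSE of order $a^2m/(n_1\theta)$. Knowing $B_0$ would allow $\sigma^2m/(n_1\theta)$. The ratio is the signal-to-noise ratio, which can be arbitrarily large.

The closest later work is by Ma et al. (2025), who proved asymptotic normality of coefficient estimators in a related model, in a regime where the latent matrix is itself estimable entrywise. Chen et al. (2019) and Xia and Yuan (2021) obtained variances proportional to $\sigma^2$ for entries and linear forms of incoherent matrices that can be completed. Chernozhukov et al. (2023) showed that rates for linear forms deteriorate without incoherence and strong singular values. Upper bounds for richer covariate models appear in Fouda, Labbe, and Oualkacha (2026) and Agarwal, Choi, and Yuan (2026).

Two other lines of work are relevant. Berrett (2024) expressed the efficiency bound for a mean under nonmonotone missingness as a variational problem at a fixed distribution. Cao, Liang, and Valiant (2023) and Zhang et al. (2026) estimated row spaces and second moments from very sparse rows. To our knowledge, the minimax risk for the covariate effect has not been determined in any of these works.

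This article determines that risk, up to universal constants, over the bounded parameter class underlying MCW's lower bound. The lower bound needs only logarithmically many observations per column when the number of covariates and their relative leverages are bounded. The matching upper bound needs a number that is also polynomial in $a/\sigma$ and $r$. In general, neither benchmark above is the answer. For example, with fixed $r\ge2$, one observation per row on average, and $n_2\ge a^2/\sigma^2$, the optimal MSE is of order

$$a^{2-2/r}\sigma^{2/r}\,\frac{m}{n_1\theta}.$$

The exponent has a simple origin. A row with $r+1$ observed entries admits a contrast that cancels the hidden factors, a fact familiar from identifiability theory (Pimentel-Alarcón, Boston, and Nowak 2016). If the factors act on $k$ columns, an observation belongs to such a row with probability roughly $(k\theta/r)^r$. These rare rows outweigh all others once that probability exceeds $\sigma^2/a^2$. We show that no configuration of factors is worse than this calculation suggests, and we construct bounded factors that attain it.

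Section 2 specifies the model, and Section 3 constructs the estimator. Section 4 gives the minimax rate. Section 5 compares it with IPW and treats some covariate-dependent sampling schemes. Section 6 lists open questions. All proofs are in the supplementary material that follows it.

## 2. Model

We observe $W=(\omega_{ij})$ and the entries $Y_{ij}$ for which $\omega_{ij}=1$, where

$$Y=A_0+\epsilon,\qquad A_0=X\beta_0+B_0\in\mathbb R^{n_1\times n_2}.$$

The errors $\epsilon_{ij}\sim\mathcal N(0,\sigma^2)$ and the indicators $\omega_{ij}\sim\mathrm{Bernoulli}(\theta)$ are mutually independent. The design $X\in\mathbb R^{n_1\times m}$ is fixed and has rank $m<n_1$. The parameter lies in

$$\mathcal A=\{(\beta,B):X^\top B=0,\ \operatorname{rank}B\le r,\ \|X\beta\|_\infty\le a,\ \|B\|_\infty\le a\},$$

where $\|\cdot\|_\infty$ is the largest absolute entry. The quantities $0<\sigma\le a$, $0<\theta\le1/2$, and $1\le r\le n_2$ are known. We study

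$$\mathcal R=\inf_{\hat\beta}\sup_{\mathcal A}\mathsf E\,d^2(X\hat\beta,X\beta_0),\qquad d^2(A,A')=\frac{\|A-A'\|_F^2}{n_1n_2},$$

where estimators may be randomized.

Let $P_X$ be the projection onto the column space of $X$, and put

$$n=n_1+n_2,\qquad N=n_1\theta,\qquad M=a^2/\sigma^2,\qquad \mu=\frac{n_1}{m}\max_i(P_X)_{ii}.$$

Thus $N$ is the expected number of observations in a column. Our rate is $m\rho/N$, where

$$\rho=\sigma^2+a^2\,\frac{r+\kappa}{n_2},\qquad
\kappa=\begin{cases}\min\{n_2,\ rM^{-1/r}/\theta\},&r\ge2,\\[4pt]\dfrac{\log\{1+M\min(n_2\theta,1)\}}{M\theta},&r=1.\end{cases}\tag{1}$$

The problem depends on $X$ only through its column space, so we normalize $X^\top X=n_1I$. The rows $x_i$ of $X$ then satisfy $\|x_i\|^2\le\mu m$ and $\sum_i\|x_i\|^2=n_1m$. Moreover, $\beta_0=X^\top A_0/n_1$ and the loss equals $\|\hat\beta-\beta_0\|_F^2/n_2$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for coordinate vectors, and $[k]=\{1,\dots,k\}$. The constants $c,C>0$ are universal and may change between occurrences.

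## 3. Estimation

### 3.1. Residual Operators and Their Expected Spectrum

Fix a subspace $\mathcal V\subset\mathbb R^{n_2}$ of dimension at most $r$, regarded as a candidate row space of $B_0$. For $S\subset[n_2]$, let $D_S$ be the coordinate projection onto $S$. Let $R_S$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to $\mathcal V$. Then $R_Sy$ is the least squares residual from fitting $\mathcal V$ to the coordinates of $y$ in $S$.

Let $S$ contain each index independently with probability $\theta$, and define

$$Q=\mathsf ER_S,\qquad p_k=\mathsf P\{\mathrm{Bin}(k-1,\theta)\ge r\}.$$

**Proposition 1.** *For every such $\mathcal V$, the eigenvalues $\lambda_1\le\dots\le\lambda_{n_2}$ of $Q$ satisfy*

$$\sum_{i\le k}\lambda_i\ \ge\ \theta\sum_{i\le k}p_i,\qquad k=1,\dots,n_2.$$

*These inequalities are simultaneously sharp: along a sequence of $r$-dimensional subspaces, $Q\to\theta\operatorname{diag}(p_1,\dots,p_{n_2})$.*

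Residuals carry little information in the directions where $Q$ is small. We therefore mix them with the raw observations through the weights

$$L_S=G\,(R_S+M^{-1}D_S),\qquad G=(Q+\theta M^{-1}I)^{-1}.\tag{2}$$

The vector $L_Sy$ uses only observed coordinates. Since $\mathsf EL_S=I$, it is unbiased for $y$ even if $\mathcal V$ is wrong. In this sense it is an augmented IPW statistic, as in Robins, Rotnitzky, and Zhao (1994). The next bound controls its variance.

**Proposition 2.** *For every $\mathcal V$ of dimension at most $r$,*

$$\theta\sigma^2\operatorname{tr}G\ \le\ \sum_{k=1}^{n_2}\Big(\frac{p_k}{\sigma^2}+\frac1{a^2}\Big)^{-1}\ \le\ 16\,n_2\rho.$$

### 3.2. Estimation of $\beta_0$

Let $y_i$ be row $i$ of $Y$, let $S_i$ be its observed set, and put $z_i=D_{S_i}y_i/\theta$. With known $\theta$ and no penalty, the MCW estimator is $\hat\beta^{\rm IPW}=n_1^{-1}\sum_ix_iz_i^\top$.

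We use cross-fitting (Chernozhukov et al. 2018). Assign the rows to two folds by independent fair coins. For a given fold, let $\xi_i$ indicate that row $i$ lies outside it, and compute

$$\tilde\beta=\frac2{n_1}\sum_i\xi_ix_iz_i^\top,\qquad
\hat\Gamma=\frac2{n_1}\sum_i\xi_iH_i,\qquad H_i=z_iz_i^\top-(1-\theta)\operatorname{diag}(z_iz_i^\top).$$

The diagonal correction is that of Lounici (2014). Take $\mathcal V$ to be the span of eigenvectors for the $r$ largest eigenvalues of $\hat K=\hat\Gamma-\tilde\beta^\top\tilde\beta$, and form the weights (2). For each row inside the fold, set

$$\tilde y_i=\tilde\beta^\top x_i+L_{S_i}(y_i-\tilde\beta^\top x_i).$$

After treating both folds, return

$$\hat\beta=\frac1{n_1}\sum_{i=1}^{n_1}x_i\tilde y_i^\top.\tag{3}$$

Our theory uses the exact matrix $Q$. In computation it can be approximated by averaging $R_S$ over $T$ simulated sets, with mean squared Frobenius error at most $n_2/T$.

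## 4. Minimax Convergence Rates

The model of Section 2 is assumed throughout. We use two sample size conditions, in which $C_0$ is a sufficiently large universal constant.

**C1.** $N\ge C_0\,\mu m\log n$.

**C2.** $N\ge C_0\,\mu^2r^2M^6\,m\log^2n$.

Condition C2 implies C1. Both $m$ and $\mu$ are bounded under the design assumptions of MCW. Neither condition restricts the number $n_2\theta$ of observations per row.

**Theorem 1.** *Under Condition C1,*

$$\mathcal R\ge c\,\frac{m\rho}{N}.$$

*If in addition $r\ge2$, then however small $\sigma$ is,*

$$\mathcal R\ge c\,\frac{ma^2}{N}\min\Big\{1,\frac{r}{n_2\theta}N^{-1/r}\Big\}.\tag{4}$$

The theorem holds for every design satisfying C1. Its main difficulty is that the least favorable factors must remain well conditioned on random sets of columns while producing bounded entries. Rescaling Gaussian loadings would lose a factor depending on the dimensions. We use loadings with geometrically decreasing coordinates, which makes $c$ independent of $r$.

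**Theorem 2.** *If $N\ge m\log^2n$, the estimator (3) is unbiased and*

$$\sup_{\mathcal A}\mathsf E\,d^2(X\hat\beta,X\beta_0)\le\frac mN\left[160\rho+C\mu rM^2a^2\Big(1+\frac1{n_2\theta}\Big)\sqrt{\frac mN}\,\log n\right].$$

The second term is the cost of estimating the row space and the pilot coefficients. It involves no eigenvalue gap, so arbitrarily weak factors are allowed.

**Corollary 1.** *Under Condition C2,*

$$c\,\frac{m\rho}N\le\mathcal R\le C\,\frac{m\rho}N.$$

*The upper bound is attained by (3) if $Mn_2\theta\ge1$, and by $\hat\beta^{\rm IPW}$ otherwise.*

Some polynomial dependence on $M$ in C2 is necessary. Fix $r\ge2$, let $X$ be an intercept, and take $n_2=1/\theta=M\to\infty$ with $N\asymp M^\alpha$ for some $0<\alpha<1$. Then (4) exceeds $m\rho/N$ by a factor of order $(M/N)^{1/r}$. The exponent 6 therefore cannot be replaced by any number below 1.

## 5. Benefits of the Low-Rank Structure

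Call an estimator *columnwise* if its $j$th column depends on the data only through $W$ and the observed entries of column $j$. The MCW estimator is columnwise for any nonrandom penalty and any propensity estimates computed from $(X,W)$.

**Corollary 2.** *Under Condition C1, every columnwise estimator has maximal MSE at least $cma^2/N$. The maximal MSE of $\hat\beta^{\rm IPW}$ is at most $5ma^2/N$.*

Under C2, IPW can thus be improved by a factor of order $a^2/\rho$, and by no more. In particular, it is rate optimal when $M$ is bounded. For large $M$, with $r\ge2$ and $n_2\ge rM$, there are three regimes.

| Observations per row | Order of the minimax MSE |
|---|---|
| $n_2\theta\le rM^{-1/r}$ | $a^2m/N$, the IPW rate |
| $rM^{-1/r}\le n_2\theta\le rM^{1-1/r}$ | $\dfrac{r}{n_2\theta}\,a^{2-2/r}\sigma^{2/r}\,m/N$ |
| $n_2\theta\ge rM^{1-1/r}$ | $\sigma^2m/N$, the rate with known $B_0$ |

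The benefit begins long before the matrix can be completed. For fixed $r\ge2$ and $n_2\theta=M^{-1/(2r)}\to0$, almost all rows are empty. Yet the improvement over IPW is of order $M^{1/(2r)}\to\infty$.

The rate also persists under some missing-at-random mechanisms. Case (ii) below is the kind of group-specific sampling model that MCW fitted to the MovieLens data.

**Corollary 3.** *Let the $\omega_{ij}$ instead have probabilities satisfying $\theta\le\theta_{ij}\le\chi\theta\le1/2$, and let C2 hold with $N/2$ in place of $N$. Suppose that either*

*(i) the $\theta_{ij}$ are known; or*

*(ii) they are unknown, but within each column they are constant on known groups of rows, each of size at least $C_0\theta^{-1}\log n$.*

*Then the minimax MSE lies between $c\chi^{-2}m\rho/N$ and $Cm\rho/N$.*

## 6. Concluding Remarks

Under C2, the cost of the hidden factors is the same as if $r+\kappa$ columns had noise variance $a^2$ and the rest had variance $\sigma^2$. Two questions remain open. First, we have not determined the rate when C2 fails, and we do not claim that its exponent 6 is optimal. Second, our upper bound does not cover unknown logistic propensities with continuous covariates. The lower bound does apply to that model, since it contains uniform sampling.

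## Supplementary Material

### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The proof uses the representation of determinantal counts as Bernoulli sums (Hough et al. 2006), which we rederive. Determinantal sampling was used to bound other expected projections by Dereziński and Yang (2024).

Let $Z\in\mathbb R^{n_2\times k}$ consist of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Fix $S$, and let $1\ge\pi_1\ge\dots\ge\pi_k\ge0$ be the eigenvalues of $Z^\top D_SZ$. The matrix $D_SZZ^\top D_S$ has the same nonzero eigenvalues. Also, $D_S-R_S$ is the projection onto $D_S\mathcal V$, so its rank is at most $r$. Ky Fan's maximum principle gives

$$\operatorname{tr}(Z^\top R_SZ)\ge\sum_{i>r}\pi_i.$$

Independently of $S$, draw a $k$-subset $T\subset[n_2]$ with probability $\det(Z_T)^2$, where $Z_T$ consists of the rows in $T$. By the Cauchy–Binet formula these probabilities sum to one, and

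$$\mathsf E\big(t^{|T\cap S|}\mid S\big)=\det\{I+(t-1)Z^\top D_SZ\}=\prod_{i\le k}\{1+(t-1)\pi_i\}.$$

Given $S$, the count $|T\cap S|$ thus has the law of $\sum_i\eta_i$ for independent $\eta_i\sim\mathrm{Bernoulli}(\pi_i)$. Since $(\sum_i\eta_i-r)_+\le\sum_{i>r}\eta_i$,

$$\mathsf E\{(|T\cap S|-r)_+\mid S\}\le\operatorname{tr}(Z^\top R_SZ).$$

Given $T$, the same count is $\mathrm{Bin}(k,\theta)$. Taking expectations yields

$$\sum_{i\le k}\lambda_i\ge\mathsf E\{\mathrm{Bin}(k,\theta)-r\}_+=\theta\sum_{i\le k}p_i.$$

The last identity counts the successes that are preceded by at least $r$ others.

For sharpness, let $\mathcal V_t$ consist of the vectors $(t^jq(j))_{j\le n_2}$, where $q$ ranges over polynomials of degree below $r$. If $|S|\le r$, then $R_S=0$. Otherwise, let $j_1<\dots<j_r$ be the first $r$ elements of $S$, and let $q_1,\dots,q_r$ be their Lagrange polynomials. The vectors $(t^{j-j_l}q_l(j))_{j\in S}$ form a basis of $D_S\mathcal V_t$ and converge to $e_{j_l}$ as $t\downarrow0$. Hence $R_S\to D_{S\setminus\{j_1,\dots,j_r\}}$. Averaging over $S$ gives $Q\to\theta\operatorname{diag}(p_1,\dots,p_{n_2})$. ∎

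**Proof of Proposition 2.** Put $\phi(x)=(x+\theta/M)^{-1}$. By convexity,

$$\sum_k\{\phi(\lambda_k)-\phi(\theta p_k)\}\le\sum_k\phi'(\lambda_k)(\lambda_k-\theta p_k).$$

The numbers $\phi'(\lambda_k)$ are negative and nondecreasing, and the partial sums of $\lambda_k-\theta p_k$ are nonnegative. Summation by parts shows that the right side is at most zero. This is the first inequality.

For the second, the $k$th term is at most $\min(a^2,\sigma^2/p_k)$. The indices $k\le r$ contribute at most $ra^2$. For $k>4r/\theta$, the binomial mean $(k-1)\theta$ is at least $2r$, so Chernoff's bound gives $p_k\ge1-e^{-1/4}>1/5$. These indices contribute at most $5n_2\sigma^2$.

For $r<k\le4r/\theta$, form $r$ disjoint groups of $\lfloor(k-1)/r\rfloor\ge k/(4r)$ trials. Each group contains a success with probability at least $1-e^{-k\theta/(4r)}\ge k\theta/(8r)$. Hence $p_k\ge\{k\theta/(8r)\}^r$. With $k_*=8rM^{-1/r}/\theta$, these indices contribute at most

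$$a^2\int_0^{\min(n_2,4r/\theta)}\min\{1,(k_*/x)^r\}\,dx.$$

For $r\ge2$, the integral is at most $\min(n_2,2k_*)\le16\kappa$. For $r=1$, the integrand is at most $2/(1+x/k_*)$, so the integral is at most $2k_*\log\{1+M\min(n_2\theta,4)/8\}\le16\kappa$. Adding the three contributions completes the proof. ∎

### S2. Proof of Theorem 1

Write $\mathcal R^*=n_2N\mathcal R/(ma^2)$. The first assertion of the theorem is $\mathcal R^*\ge c(n_2/M+r+\kappa)$.

#### S2.1. Reduction to a choice of loadings

Let $v_1,\dots,v_{n_2}\in\mathbb R^r$ be possibly random vectors with $\|v_j\|_1\le1$, and let $V$ have these rows. For an independent Bernoulli set $S$, define

$$\iota_j=\min_{h\in\mathbb R^r}\Big\{\|h\|^2+M(1-v_j^\top h)^2+M\sum_{l\in S\setminus\{j\}}(v_l^\top h)^2\Big\}.$$

This is the cost of reproducing a unit shift of entry $j$ by moving the factors and the noise.

**Lemma S1.** *Assume C1, and suppose that at most $r/\theta$ of the $v_j$ are nonzero. Let $J\subset[n_2]$, and let the numbers $g_j\ge1$ satisfy $\mathsf E\min(\iota_j,2Ng_j)\le g_j$ for $j\in J$. Then*

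$$\mathcal R^*\ge c\Big(r+\sum_{j\in J}g_j^{-1}\Big).$$

**Proof.** We use Assouad's method (Tsybakov 2009, chap. 2) with the cosine-squared density familiar from Bickel (1981).

*Step 1: the prior.* Let $U\in\mathbb R^{n_1\times r}$ have independent entries with density $f(u)=(2/a)\cos^2(\pi u/a)$ on $[-a/2,a/2]$. Let $\gamma\in\mathbb R^{m\times n_2}$ have entries $\gamma_{lj}=\pm\delta_j$ with independent fair signs. Here $\delta_j^2=a^2/(4\pi^2Ng_j)$ for $j\in J$, and $\delta_j=0$ otherwise. Take $U,V,\gamma$ independent and set $A_0=X\gamma+UV^\top$. Then

$$\beta_0=\gamma+X^\top UV^\top/n_1,\qquad B_0=(I-P_X)UV^\top.$$

We always have $\|UV^\top\|_\infty\le a/2$. The parameter therefore lies in $\mathcal A$ whenever $\|X\gamma\|_\infty\le a/2$ and $\|P_XUV^\top\|_\infty\le a/2$. Apply Hoeffding's inequality given $V$, using $\delta_j^2\|x_i\|^2\le a^2\mu m/N$ and $\sum_{i'}(P_X)_{ii'}^2\le\mu m/n_1$. The probability of leaving $\mathcal A$ is at most

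$$4n_1n_2e^{-N/(8\mu m)}\le n^{2-C_0/8}.$$

Projecting an estimator onto the convex set $\{\beta:\|X\beta\|_\infty\le a\}$ cannot increase its loss on $\mathcal A$. After projection, the columns of $\hat\beta$, $\gamma$, and $\beta_0-\gamma$ have norms at most $a$, $a$, and $a/2$. So $\|\hat\beta-\beta_0\|_F^2\le7n_2a^2$ on the whole support of the prior. With expectations now including the prior,

$$\mathcal R^*\ge\frac N{ma^2}\inf_{\hat\beta}\mathsf E\|\hat\beta-\beta_0\|_F^2-7n^{4-C_0/8}.\tag{S1}$$

*Step 2: testing one sign.* Write $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$. The function $\sqrt f$ is Lipschitz and $\int\{(\sqrt f)'\}^2=\pi^2/a^2$. Translating the product density $f^{\otimes r}$ by $h$ therefore gives

$$\mathsf H^2\le\int\big(h^\top\nabla\sqrt{f^{\otimes r}}\big)^2=\pi^2\|h\|^2/a^2.$$

Translating $\mathcal N(0,\sigma^2I)$ by $w$ gives $\mathsf H^2\le\|w\|^2/(4\sigma^2)$.

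Fix $l\le m$ and $j\in J$. Reveal $V$ and all signs other than that of $\gamma_{lj}$. Given $(V,W)$, the rows are independent under either value of this sign. Changing it affects row $i$ only if $j\in S_i$, and then shifts entry $j$ by $t=2\delta_jx_{il}$. For any $h$, the same change in the observed row results from shifting row $i$ of $U$ by $th$ and the noise by $tD_{S_i}(e_j-Vh)$.

Squared Hellinger distance is subadditive over products and cannot increase under measurable maps. Hence this row contributes at most $\min\{2,x_{il}^2\iota_j/(Ng_j)\}$, with $\iota_j$ evaluated at $S_i$. Sum over rows and average over $(V,W)$. Concavity and $\sum_ix_{il}^2=n_1$ give

$$\mathsf H^2\le\theta\sum_i\mathsf E\min\Big\{2,\frac{x_{il}^2\iota_j}{Ng_j}\Big\}\le N\,\mathsf E\min\Big\{2,\frac{\iota_j}{Ng_j}\Big\}\le1.$$

Le Cam's inequality now gives $\int\min(p,q)\ge\frac12(1-\mathsf H^2/2)^2\ge1/8$. The Bayes squared error for $\gamma_{lj}$ is thus at least $\delta_j^2/8$. Every estimator consequently satisfies

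$$\mathsf E\|\hat\beta-\gamma\|_F^2\ge\frac{ma^2}{32\pi^2N}\sum_{j\in J}g_j^{-1}.\tag{S2}$$

*Step 3: the term $r$.* Consider the special choice $v_j=e_j$ for $j\le r$ and $v_j=0$ otherwise. Taking $h=e_j$ shows that $J=[r]$ and $g_j=1$ are admissible. Given $\gamma$, $W$, the noise, and the $U_{ij}$ with $\omega_{ij}=1$, the remaining $U_{ij}$ are still independent with density $f$. Their conditional variance gives

$$\mathsf E\|\hat\beta-\beta_0\|_F^2\ge(1-\theta)\,\mathsf E\|\beta_0-\gamma\|_F^2.$$

Since $\theta\le1/2$, it follows that $\mathsf E\|\hat\beta-\gamma\|_F^2\le6\,\mathsf E\|\hat\beta-\beta_0\|_F^2$. For large $C_0$, (S1) and (S2) yield $\mathcal R^*\ge cr$.

*Step 4: general loadings.* Since $\|V\|_F^2\le r/\theta$,

$$\mathsf E\|\beta_0-\gamma\|_F^2=\frac m{n_1}\operatorname{Var}(U_{11})\,\mathsf E\|V\|_F^2\le\frac{ma^2r}{4N}.$$

Combine (S1) and (S2) with $\|\hat\beta-\beta_0\|_F^2\ge\frac12\|\hat\beta-\gamma\|_F^2-\|\beta_0-\gamma\|_F^2$. This gives $\mathcal R^*\ge(64\pi^2)^{-1}\sum_Jg_j^{-1}-r$. Together with Step 3, it proves the lemma. ∎

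#### S2.2. Bounded loadings that avoid subspaces

Let $r\ge2$. Take $I_0,I_1,\dots$ uniform on $[r]$ and $w$ uniform on the Euclidean ball of radius $\tau=1/(8\sqrt r)$ in $\mathbb R^r$, all independent. Define

$$v=\frac12\sum_{l\ge0}8^{-l}e_{I_l}+w.\tag{S3}$$

Then $\|v\|_1\le4/7+1/8<1$ and $\|v\|\ge3/8$.

**Lemma S2.** *Let $F\subset\mathbb R^r$ be a fixed subspace of dimension at most $s<r$, and let $\Lambda\ge1$. Then*

$$\mathsf E\min\{\operatorname{dist}(v,F)^{-2},\Lambda\}\le\begin{cases}128,&s\le r/512,\\2^{25}s\,\Lambda^{s/r},&s>r/512.\end{cases}$$

**Proof.** The case $s=0$ follows from $\|v\|\ge3/8$.

Let $1\le s\le r/512$, and suppose that $\operatorname{dist}(v,F)\le8^{-k}$. For each $l<k$, write $2\cdot8^lv=e_{I_l}+w_l+w_l'$, where $w_l$ is determined by $(w,I_0,\dots,I_{l-1})$ and $\|w_l'\|\le1/7$. Then

$$\operatorname{dist}(e_{I_l},F+\mathbb Rw_l)\le1/4+1/7<1/2.$$

The squared lengths of the projections of $e_1,\dots,e_r$ onto $F+\mathbb Rw_l$ sum to at most $s+1$. So at most $4(s+1)/3\le4s$ values of $I_l$ satisfy the display, and its conditional probability is at most $1/128$. Conditioning successively gives $\mathsf P\{\operatorname{dist}(v,F)\le8^{-k}\}\le128^{-k}$. The distance is at most one, so

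$$\mathsf E\operatorname{dist}(v,F)^{-2}\le\sum_{k\ge0}64^{k+1}128^{-k}=128.$$

Now let $s>r/512$, and enlarge $F$ to dimension $s$. The product of the unit balls of $F$ and $F^\perp$ lies in the ball of radius $\sqrt2$. Conditioning on all $I_l$ and comparing volumes gives

$$\mathsf P\{\operatorname{dist}(v,F)\le t\}\le\min\{1,2^{r/2}(t/\tau)^{r-s}\}\le2(t/\tau)^{2(r-s)/r}.$$

The last step uses $\min(1,x)\le x^{2/r}$. The expectation in the lemma is therefore at most

$$\int_0^\Lambda2(\tau^2x)^{-(r-s)/r}\,dx\le2\tau^{-2}\frac rs\,\Lambda^{s/r}\le2^{25}s\,\Lambda^{s/r}.\qquad∎$$

#### S2.3. Completion of the proof

Take $V=0$, $J=[n_2]$, and $g_j=M$ in Lemma S1. This gives $\mathcal R^*\ge c(r+n_2/M)$. It remains to prove $\mathcal R^*\ge c\kappa$ and (4). Below, $v_j=0$ for $j\notin J$.

*Rank $r\ge2$.* Put

$$\Lambda=\min(M,2^{28}N),\qquad k=\min\Big\{n_2,\Big\lfloor\frac{r\Lambda^{-1/r}}{1024\,e\,\theta}\Big\rfloor\Big\},\qquad J=[k].$$

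Let $v_1,\dots,v_k$ be independent copies of (S3). For $j\in J$, let $F$ be the span of $\{v_l:l\in S\setminus\{j\}\}$, which is independent of $v_j$. Taking $h=0$ gives $\iota_j\le M$. Taking $h=P_{F^\perp}v_j/\|P_{F^\perp}v_j\|^2$, when defined, gives $\iota_j\le\operatorname{dist}(v_j,F)^{-2}$.

For $s>r/512$,

$$\mathsf P\{|S\cap J\setminus\{j\}|\ge s\}\le(ek\theta/s)^s\le2^{-s}\Lambda^{-s/r}.$$

Apply Lemma S2 when this count is below $r$, and use the bound $\Lambda$ otherwise. We obtain

$$\mathsf E\min(\iota_j,2^{28}N)\le128+2^{25}\sum_{s\ge1}s2^{-s}+1\le2^{27}.$$

Lemma S1 thus applies with $g_j=2^{27}$, and

$$\mathcal R^*\ge c(1+k)\ge c\min\{n_2,r\Lambda^{-1/r}/\theta\}.$$

This proves both remaining assertions for $r\ge2$.

*Rank $r=1$.* Put $k=\min(n_2,\lfloor1/\theta\rfloor)$ and $z=Mk\theta$. Since $\min(n_2\theta,1)\le2k\theta$, we have $\kappa\le2\log(1+z)/(M\theta)$. There are three cases.

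If $k<M\theta$, then $\log(1+z)\le\sqrt z<M\theta$. So $\kappa\le2$, and $\mathcal R^*\ge cr$ suffices.

If $z\le16$, take $v_j=1$ on $J=[k]$. The choice $h=1$ gives $\mathsf E\iota_j\le1+z\le17$. Hence $\mathcal R^*\ge ck\ge c\kappa/2$.

Otherwise, $k_1=k/\sqrt z\ge1$ and $z>16$. Take $v_j=k_1/j$ on $J=\{j:k_1\le j\le k\}$. Use $h=0$ if $S$ contains an index below $j$, and $h=1/v_j$ otherwise. Then

$$\mathsf E\iota_j\le M\theta j+\frac{j^2}{k_1^2}+M\theta j^2\sum_{l>j}l^{-2}\le3M\theta j,$$

because $1\le j^2/k_1^2=M\theta j^2/k\le M\theta j$. With $g_j=3M\theta j$,

$$\sum_{j\in J}g_j^{-1}\ge\frac{\log(\sqrt z/2)}{3M\theta}\ge\frac{\log z}{12M\theta}\ge c\kappa.$$

Lemma S1 completes the proof. ∎

### S3. Proof of Theorem 2

*Step 1: one row.* Fix $\mathcal V$ with orthogonal projection $P$, and fix vectors $b,\Delta$ with $\|b\|_\infty\le a$. Put $b^\perp=(I-P)b$, and let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $S$. We claim that

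$$\mathsf E\|L_S(b+\Delta+\varepsilon)-(b+\Delta)\|^2\le\theta^{-1}\big\{80n_2\rho+10M^2(\|b^\perp\|^2+\|\Delta\|^2)\big\}.\tag{S4}$$

Since $R_SD_S=R_S$,

$$\mathsf E(R_S+M^{-1}D_S)^2=(1+2/M)Q+\theta M^{-2}I\preceq3G^{-1}.$$

The noise therefore contributes at most $3\sigma^2\operatorname{tr}G$. For the remainder, write

$$L_S(b+\Delta)=M^{-1}GD_Sb+G\{R_Sb^\perp+(R_S+M^{-1}D_S)\Delta\}.$$

As $\|G\|\le M/\theta$, the first term has total variance at most $M^{-2}\theta a^2\operatorname{tr}G^2\le\sigma^2\operatorname{tr}G$. The second has norm at most $(M/\theta)(\|D_Sb^\perp\|+2\|D_S\Delta\|)$. Its second moment is thus at most $5M^2\theta^{-1}(\|b^\perp\|^2+\|\Delta\|^2)$. The variance of their sum is at most twice the sum of these bounds. Proposition 2 gives (S4).

*Step 2: summing over rows.* Let $b_i$ be row $i$ of $B_0$, and put $K=B_0^\top B_0/n_1$. Because $X^\top B_0=0$,

$$\hat\beta-\beta_0=\frac1{n_1}\sum_ix_i(\tilde y_i-\beta_0^\top x_i-b_i)^\top.$$

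Given the fold assignment and the data outside a fold, the summands in that fold are independent and centered. This proves unbiasedness.

Apply (S4) with $b=b_i$ and $\Delta=(\beta_0-\tilde\beta)^\top x_i$, and combine the folds using $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$. Use $\sum_i\|x_i\|^2=n_1m$ for the leading term and $\|x_i\|^2\le\mu m$ for the others. The two pilots have the same distribution, so

$$\mathsf E\|\hat\beta-\beta_0\|_F^2\le\frac mN\Big[160n_2\rho+40\mu M^2\,\mathsf E\big\{\operatorname{tr}((I-P)K)+\|\tilde\beta-\beta_0\|_F^2\big\}\Big].\tag{S5}$$

Here $P$ projects onto the estimated subspace.

*Step 3: the pilot estimators.* The estimator $\tilde\beta$ is unbiased and $\mathsf EY_{ij}^2\le5a^2$. Hence

$$\mathsf E\|\tilde\beta-\beta_0\|_F^2\le10\,n_2a^2m/N.\tag{S6}$$

Since $\|\beta_0\|_F^2\le n_2a^2$ and $m\le N$, this implies

$$\mathsf E\|\tilde\beta^\top\tilde\beta-\beta_0^\top\beta_0\|\le Cn_2a^2\sqrt{m/N}.\tag{S7}$$

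Direct calculation gives $\mathsf E\hat\Gamma=\beta_0^\top\beta_0+K+\sigma^2I$. We use the following consequence of Theorem I in Tropp (2016). For independent, centered, symmetric $d\times d$ random matrices $T_i$,

$$\mathsf E\Big\|\sum_iT_i\Big\|\le C\Big\{\log(2d)\Big\|\sum_i\mathsf ET_i^2\Big\|\Big\}^{1/2}+C\log(2d)\Big(\mathsf E\max_i\|T_i\|^2\Big)^{1/2}.$$

Take $T_i=(2/n_1)(\xi_iH_i-\mathsf E\xi_iH_i)$, and put $\zeta=a^2(n_2+1/\theta)$. We have $|(H_i)_{jl}|\le|z_{ij}z_{il}|$. Bounding the spectral norm by the largest absolute row sum gives

$$\|\mathsf EH_i^2\|\le\max_j\sum_{k,l}\mathsf E\,|z_{ij}|z_{ik}^2|z_{il}|\le Ca^4\theta^{-4}\max_j\mathsf E(\omega_{ij}|S_i|^2)\le C\zeta^2/\theta.$$

Thus $\|\sum_i\mathsf ET_i^2\|\le C\zeta^2/N$.

Next, $\|H_i\|\le\|z_i\|^2$. Choose a universal $C_1$ with $\mathsf E\exp\{Y_{ij}^2/(C_1a^2)\}\le2$. Then

$$\mathsf E\exp\{\theta^2\|z_i\|^2/(C_1a^2)\}\le(1+\theta)^{n_2}\le e^{n_2\theta}.$$

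By a union bound, $\max_i\theta^2\|z_i\|^2$ exceeds $C_1a^2(n_2\theta+\log n_1+t)$ with probability at most $e^{-t}$. It follows that $(\mathsf E\max_i\|T_i\|^2)^{1/2}\le C\zeta N^{-1}\log n$. Since $N\ge\log^2n$,

$$\mathsf E\|\hat\Gamma-\mathsf E\hat\Gamma\|\le C\zeta N^{-1/2}\log n.\tag{S8}$$

*Step 4: the row space.* Let $P_0$ be a rank-$r$ orthogonal projection whose range contains that of $K$. We have $\operatorname{tr}\{(P_0-P)\hat K\}\le0$ and $\operatorname{tr}(P_0-P)=0$. Therefore

$$\operatorname{tr}\{(I-P)K\}=\operatorname{tr}\{(P_0-P)K\}\le2r\|\hat K-K-\sigma^2I\|.$$

By (S7) and (S8), the expectation is at most $Cr\zeta\sqrt{m/N}\log n$. This bound also dominates (S6). Substituting in (S5) and dividing by $n_2$ proves the theorem. ∎

### S4. Proofs of Corollaries 1–3

**Proof of Corollary 1.** The lower bound is Theorem 1.

The estimator $\hat\beta^{\rm IPW}$ is unbiased and $\operatorname{Var}(z_{ij})\le5a^2/\theta$, so its MSE is at most $5ma^2/N$. If $Mn_2\theta<1$, then (1) gives $\kappa\ge n_2\log2$, and this bound suffices.

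If $Mn_2\theta\ge1$, then (1) gives $\kappa\ge(\log2)/(M\theta)$. Under C2, the second term in the bracket of Theorem 2 is at most $C\sigma^2\{1+1/(n_2\theta)\}\le C\rho$. ∎

**Proof of Corollary 2.** The IPW bound was just proved. For the lower bound, restrict attention to parameters whose $n_2$ columns are identical, so that $B_0$ has rank at most one.

A columnwise estimator yields a randomized estimator for the one-column problem. Choose $j$ uniformly, place the data in column $j$, simulate the other columns of $W$, and report the $j$th estimated column. Its risk equals the MSE of the original estimator at the corresponding parameter. Now apply Theorem 1 with $n_2=r=1$, for which $\rho\ge a^2$. ∎

**Proof of Corollary 3.** As a function of $\theta$, the quantity $\kappa$ is nonincreasing and $\theta\kappa$ is nondecreasing. Replacing $\theta$ by $t\theta$, with $t\ge1$, therefore multiplies $m\rho/N$ by a factor in $[t^{-2},1]$.

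Data with any fixed probabilities $\theta_{ij}\le\chi\theta$ can be simulated by thinning a uniform sample of rate $\chi\theta$. Theorem 1 gives the lower bound.

For the upper bound in case (i), thin the data to the uniform rate $\theta/2$ and apply Corollary 1.

In case (ii), consider each column and each group, of size $n_g$ say. Draw an independent $\mathrm{Bin}(n_g,\theta/2)$ count and retain that many observed entries, chosen uniformly. Given its size, the observed set in the group is uniform. The retained data can therefore be coupled to agree with an exact uniform sample of rate $\theta/2$, unless some count exceeds the number available.

By Chernoff's bounds at the threshold $3n_g\theta/4$, each such failure has probability at most $2e^{-n_g\theta/32}$. For large $C_0$, the total failure probability is at most $n^{-2}$. Apply Corollary 1 to the retained data, and return zero on failure. Failure adds at most $a^2/n^2\le m\rho/N$ to the MSE. ∎
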